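# A Short Convergence Proof for Federated Learning with Adaptive Model Pruning and Region-Wise Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Yi, Shin, and Nallanathan bounded the one-round change of the loss in adaptive model pruning-based federated learning (AMP-FL) in terms of the squared ages of cached gradients. We give a much shorter proof of this bound for smooth losses with bounded gradients and variance, with the same constants and learning-rate range. We use three conditions on which the original proof also relies: the gradient of a region depends only on that region, the schedule is independent of the mini-batches, and every cache entry has been written. Although the cached regions of a device come from different rounds, they can be spliced into one noisy gradient trajectory. A single estimate for that trajectory replaces both original lemmas and the subsequent three-term analysis, and it gives a sharper inequality. We also examine losses that couple the regions. If their gradients are bounded at the local iterates too, the bound holds for two or more local steps, but it can fail for one local step.**

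***Index Terms*—Age of information, convergence analysis, federated learning, model pruning**

## I. Introduction

In wireless federated learning (FL), few devices can transmit in a given round, and some of them cannot train the whole model. The AMP-FL scheme of Chen *et al.* [1] lets each scheduled device train some regions of the model, while the server fills in the missing gradients from a cache. The main theorem of [1] bounds the change of the loss in one round in terms of the age of information (AoI) of the cache. The scheduling and pruning rules of that paper are derived from this bound. A proof must handle two effects. 1) *Local Drift*: A cache entry sums several stochastic gradients taken at a moving point. 2) *Region-Dependent Staleness*: The entries of one device date from different rounds, and their noise has already influenced the current model. This work handles both with one lemma.

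### A. Related Works

The reuse of old gradients goes back at least to the incremental aggregated gradient method [2]. The analysis in [3] treats that method as gradient descent with an error, and bounds the error by the distance travelled since each gradient was computed. Zhu *et al.* [4] recently used this pattern in a short, unified analysis of several methods with gradient memory. We follow it too, with the standard inexact descent inequality found, for example, in [5]. The methods in [2]–[4] cache exact component gradients and involve neither local steps nor pruning.

In FL, MIFA [6] caches the latest local update of each device, and RAM-Fed [7] combines server memory with sub-model training. The analyses of sub-model training in [8], [9] allow coupled regions and contain an additional error caused by masking. Local drift is often controlled by unrolling a recursion for squared distances, as in [1], [10]. Another known approach normalizes the local update and moves the drift term to the left of an inequality that it satisfies [11]. Our lemma uses a version of the latter device. Vectors whose blocks come from different times are familiar as inconsistent reads in asynchronous optimization [12], [13].

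### B. Motivations and Contributions

The only earlier proof of [1, Theorem 1] that we know is the original one, which occupies Eqs. (24)–(41) of [1]. It unrolls a drift recursion, proves a second lemma on staleness, and then estimates an inner product, a second moment, and a noise correlation separately. The shorter pattern of [3], [4] is not enough when applied region by region. It multiplies the noise variance by the number of regions, which the stated constants do not allow. Our contributions are as follows.

- We splice entire local trajectories, taking each region from the round in which it was last trained. With region-wise gradients, the spliced noise remains orthogonal across steps and obeys the original variance bound. One linear inequality then controls the cache (Lemma 1).
- Under the conditions (C1)–(C3) implicit in [1] and stated in Section II-B, we deduce the full theorem from this lemma and the descent inequality (Theorem 1). No drift recursion is unrolled, and no correlation between old noise and the current gradient is estimated. Appendices A and B contain the whole proof.
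- We show that the region-wise condition cannot simply be deleted from the theorem. For coupled losses whose gradients are also bounded at the local iterates, we prove the bound for two or more local steps and disprove it for one (Propositions 1 and 2).

### C. Organizations

Section II describes the algorithm and the inequality to be proved. Section III states the lemma, the theorem, and a multi-round corollary. Section IV, which the main proof does not use, treats coupled regions. Section V concludes, and the proofs follow in the Appendix.

## II. System Model and Learning Mechanism

There are $K$ devices. The loss $F_k$ of device $k$ is the average of sample losses $f(\boldsymbol w,\zeta)$ over a finite dataset, and $F=\frac1K\sum_kF_k$. The model $\boldsymbol w$ is divided into regions $\boldsymbol w^{(i)}$, $i\in\mathcal I=\{1,\dots,I\}$. We write $\nabla_i$ for the block of a gradient that belongs to region $i$, and $\nabla\tilde F_k$ for the gradient on a fresh, independent mini-batch. The wireless channel enters only through the schedule.

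### A. Federated Learning with Adaptive Model Pruning

The server starts with a deterministic model $\boldsymbol w_0$, caches $\boldsymbol G_{k,-1}=\boldsymbol 0$, and ages $\tau^{(i)}_{k,-1}\ge0$. Round $t\in\{0,\dots,T-1\}$ has three stages.

1) **Selection and Pruning**: Set $\alpha_{k,t}=1$ if device $k$ is scheduled, and $m^{(i)}_{k,t}=1$ if it keeps region $i$. These indicators are $0$ otherwise.

2) **Local Training**: A scheduled device starts at $\boldsymbol w_{k,t,0}=\boldsymbol w_t\odot\boldsymbol m_{k,t}$. With learning rate $\eta>0$, it updates each kept region by

$$\boldsymbol w^{(i)}_{k,t,l+1}=\boldsymbol w^{(i)}_{k,t,l}-\eta\nabla_i\tilde F_k(\boldsymbol w_{k,t,l}),\qquad l=0,\dots,\lambda-1.\tag{1}$$

3) **Global Update**: The server sets

$$\big(\boldsymbol G^{(i)}_{k,t},\,\tau^{(i)}_{k,t}\big)=\begin{cases}\big(\eta^{-1}(\boldsymbol w^{(i)}_t-\boldsymbol w^{(i)}_{k,t,\lambda}),\ 0\big),&\alpha_{k,t}m^{(i)}_{k,t}=1,\\[2pt]\big(\boldsymbol G^{(i)}_{k,t-1},\ \tau^{(i)}_{k,t-1}+1\big),&\text{otherwise,}\end{cases}\tag{2}$$

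and then

$$\boldsymbol w_{t+1}=\boldsymbol w_t-h\boldsymbol d_t,\qquad h=\eta\lambda,\qquad \boldsymbol d_t=\frac1{K\lambda}\sum_{k=1}^K\boldsymbol G_{k,t}.\tag{3}$$

### B. Conditions of the Original Analysis

The following conditions are not among the numbered assumptions of [1], but they are built into its formulas and proof.

**(C1) Region-wise gradients.** The block $\nabla_if(\boldsymbol w,\zeta)$ depends on $\boldsymbol w$ only through $\boldsymbol w^{(i)}$, so we may write $\nabla_iF_k(\boldsymbol w^{(i)})$. In [1], the stochastic gradient following Eq. (1) is defined in this form. Eqs. (25), (33), (36), and (38) there bound the change of a gradient block by the change of that region alone. The condition is restrictive, since it makes the loss a sum of functions of single regions.

**(C2) Fixed schedule.** The indicators $\alpha_{k,t}$ and $m^{(i)}_{k,t}$ are arbitrary but deterministic, as in [1], where the ages stand outside the expectations. By conditioning, this covers every schedule independent of the mini-batches, including the policy of [1] based on channels and ages.

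**(C3) Filled cache.** In the round $t$ under study, every entry $\boldsymbol G^{(i)}_{k,t}$ has been written at least once. It then comes from round $t-\tau^{(i)}_{k,t}$, which is how [1, Eq. (31)] represents it. The analysis of MIFA makes a similar requirement explicit [6].

### C. Problem Formulation

Let $\Delta_t=\mathbb E[F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)]$. By (2), the squared AoI has the two equal forms

$$\Gamma_t=\frac1K\sum_{k,i}\big(\tau^{(i)}_{k,t}\big)^2=\frac1K\sum_{k,i}\big(1-\alpha_{k,t}m^{(i)}_{k,t}\big)\big(\tau^{(i)}_{k,t-1}+1\big)^2.\tag{4}$$

Our goal is the conclusion of [1, Theorem 1], namely

$$\Delta_t\le\Big(-\frac12\eta+L\eta^2\lambda\Big)\lambda\,\mathbb E\|\nabla F(\boldsymbol w_t)\|^2+c_1+\frac{15}4\eta^2Lc_2\Gamma_t,\tag{5}$$

where

$$c_1=4\eta(\lambda-1)IG^2+\Big(4\eta^2L(\lambda-1)I+\frac34\eta\lambda\Big)\sigma^2,$$

$$c_2=\lambda^2(\sigma^2+G^2)+(\lambda-1)I(\sigma^2+2\lambda G^2).$$

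The constants $L$, $\sigma$, and $G$ are defined below. Since $\boldsymbol w_t$ is random, the squared gradient carries an expectation, as in [1, Eq. (39)].

## III. Convergence Analysis

We number the assumptions as in [1]. Each concerns every device $k$.

**Assumption 1.** The gradient $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2.** The loss $F_k$ is $\mu$-strongly convex.

**Assumption 3.** At every $\boldsymbol w$, we have $\mathbb E\nabla\tilde F_k(\boldsymbol w)=\nabla F_k(\boldsymbol w)$ and $\mathbb E\|\nabla\tilde F_k(\boldsymbol w)-\nabla F_k(\boldsymbol w)\|^2\le\sigma^2$.

**Assumption 4.** The global iterates satisfy $\mathbb E\|\nabla F_k(\boldsymbol w_t)\|^2\le G^2$ for $0\le t<T$.

Only Corollary 1 uses Assumption 2. In [1], Assumption 3 is written at $\boldsymbol w_t$, but it is applied at local iterates in Eq. (24) and to mixtures of rounds in Eqs. (35) and (38). We therefore state it in its usual pointwise form.

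For a random vector $X$, let $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. This is a norm, and it is finite for all vectors below because the datasets are finite. Put

$$\rho=L\eta(\lambda-1),\qquad B=\sigma+(1+\rho)G.$$

The learning-rate condition $\eta\le\frac1{2\lambda L}$ gives

$$Lh\le\frac12,\qquad \rho\le\frac{\lambda-1}{2\lambda}<\frac12.\tag{6}$$

The lemma compares any part of a cache with the exact gradients at the points where its local runs began.

**Lemma 1.** *Suppose that (C1), (C2), and Assumptions 1 and 3 hold, and that $\eta\le\frac1{2\lambda L}$. Fix $k$ and $t$, and let $J\subseteq\mathcal I$ be a set of regions whose entries in $\boldsymbol G_{k,t}$ have been written. Define*

$$\boldsymbol G^J_{k,t}=\big(\boldsymbol G^{(i)}_{k,t}\big)_{i\in J},\qquad \boldsymbol p=\Big(\nabla_iF_k\big(\boldsymbol w^{(i)}_{t-\tau^{(i)}_{k,t}}\big)\Big)_{i\in J}.$$

*Then*

$$\big\|\lambda^{-1}\boldsymbol G^J_{k,t}-\boldsymbol p\big\|_{\mathbb E}\le\sigma+\rho\|\boldsymbol p\|_{\mathbb E}.\tag{7}$$

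*Proof.* The proof is in Appendix A. □

With a single region, the lemma limits how fast the global model can move. With all regions, it limits the error of the update direction. These two uses give the main result.

**Theorem 1.** *Suppose that (C1)–(C3) and Assumptions 1, 3, and 4 hold, and that $\eta\le\frac1{2\lambda L}$. Then*

$$\Delta_t\le-\frac h2\,\mathbb E\|\nabla F(\boldsymbol w_t)\|^2+\frac h2\Big(\sigma+\rho G+\frac32LhB\sqrt{\Gamma_t}\Big)^2.\tag{8}$$

*The last term is at most $c_1+\frac{15}4\eta^2Lc_2\Gamma_t$. In particular, (5) holds.*

*Proof.* The proof is in Appendix B. □

**Remark 1.** The number of regions enters (8) only through $\Gamma_t$. Also, the descent coefficient in (8) is $-h/2$ throughout the learning-rate range, whereas the coefficient in (5) vanishes at $\eta=\frac1{2\lambda L}$.

**Corollary 1.** *Suppose that (C1), (C2), and Assumptions 1–4 hold, that $\eta\le\frac1{2\lambda L}$, and that (C3) holds in round $t_0<T$. Let $\boldsymbol w^*$ minimize $F$ and put $q=1-\eta\lambda\mu$. Then*

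$$\mathbb E[F(\boldsymbol w_T)-F(\boldsymbol w^*)]\le q^{T-t_0}\,\mathbb E[F(\boldsymbol w_{t_0})-F(\boldsymbol w^*)]+\sum_{t=t_0}^{T-1}q^{T-1-t}\Big(c_1+\frac{15}4\eta^2Lc_2\Gamma_t\Big).\tag{9}$$

*Proof.* The proof is in Appendix C. □

For $t_0=0$, this implies the bound of [1, Corollary 1], which has the larger factor $q+2L\eta^2\lambda^2\mu$ in place of $q$.

## IV. Convergence with Coupled Regions

This section examines what remains true without (C1) and (C3). We retain (C2).

**Remark 2.** Neither condition can simply be deleted from Theorem 1. Both examples below have one device with one sample, so $\sigma=0$.

For (C1), take any $\lambda$, $T=2$, $F(x,y)=\frac12(x-y)^2$, and $\boldsymbol w_0=(1,1)$. Keep both coordinates in round $0$ and only $x$ in round $1$. Then $\boldsymbol w_1=\boldsymbol w_0$, Assumption 4 holds with $G=0$, and the right side of (5) is zero. However, the second local run starts at $(1,0)$. Thus $\boldsymbol w_2=((1-\eta)^\lambda,1)$ and $\Delta_1>0$.

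For (C3), take $\lambda=1$ and a nonconstant linear loss, and leave the device idle in round $0$. Then $\Delta_0=0$, while the right side of (5) is $-\frac\eta2\|\nabla F\|^2+O(\eta^2)$, which is negative for small $\eta$.

The first example exploits a gradient at the pruned model that Assumption 4 does not control. Once such gradients are bounded, the answer depends on $\lambda$. Both propositions below hold whether the pruned regions are set to zero, as in Section II-A, or frozen at their global values.

**Proposition 1.** *Suppose that (C2) and Assumptions 1, 3, and 4 hold, that $\lambda\ge2$, and that $\eta\le\frac1{2\lambda L}$. Suppose also that $\mathbb E\|\nabla F_k(\boldsymbol w_{k,s,l})\|^2\le G^2$ at every local iterate. Then (5) holds in every round, without (C1) or (C3).*

*Proof.* The proof is in Appendix D. □

This proposition reflects the size of $c_1$, which for $\lambda\ge2$ exceeds the whole descent term in (5). It does not guarantee that the loss decreases.

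**Proposition 2.** *Let $\lambda=1$. There are a loss, a schedule, and a learning rate $\eta\le\frac1{2L}$ for which (5) fails, although (C2), (C3), and Assumptions 1 and 3 hold and $\|\nabla F_k(\boldsymbol w)\|\le G$ for every $\boldsymbol w$.*

*Proof.* The proof is in Appendix E. □

## V. Conclusion

With region-wise gradients, a fixed schedule, and a filled cache, the convergence bound of AMP-FL follows from one estimate for a spliced local trajectory. This argument recovers the original constants over the whole learning-rate range and gives a sharper bound. For coupled regions with gradients also bounded at the local iterates, the original inequality holds for two or more local steps and can fail for one.

## Appendix

### A. Proof of Lemma 1

Let $s_i=t-\tau^{(i)}_{k,t}$. Splice the local runs by setting

$$\boldsymbol x_l=\big(\boldsymbol w^{(i)}_{k,s_i,l}\big)_{i\in J},\qquad 0\le l\le\lambda.$$

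By (C1) and Assumption 1, the map $\phi(\boldsymbol x)=(\nabla_iF_k(\boldsymbol x^{(i)}))_{i\in J}$ is $L$-Lipschitz, and $\phi(\boldsymbol x_0)=\boldsymbol p$. Equations (1) and (2) become

$$\boldsymbol x_{l+1}=\boldsymbol x_l-\eta\big(\phi(\boldsymbol x_l)+\boldsymbol\xi_l\big),\qquad \boldsymbol G^J_{k,t}=\eta^{-1}(\boldsymbol x_0-\boldsymbol x_\lambda),$$

where $\boldsymbol\xi^{(i)}_l$ is the mini-batch error of region $i$ at step $l$ of round $s_i$.

For each $i$, the errors $\boldsymbol\xi^{(i)}_0,\dots,\boldsymbol\xi^{(i)}_{\lambda-1}$ are martingale differences. Summing over $i$ gives $\mathbb E\langle\boldsymbol\xi_j,\boldsymbol\xi_l\rangle=0$ for $j\ne l$. By (C1), the variance of $\nabla_i\tilde F_k(\boldsymbol w)$ is a function $V_i(\boldsymbol w^{(i)})$, and Assumption 3 says that $\sum_iV_i(\boldsymbol w^{(i)})\le\sigma^2$ at every point. Hence $\mathbb E\|\boldsymbol\xi_l\|^2=\mathbb E\sum_{i\in J}V_i(\boldsymbol x^{(i)}_l)\le\sigma^2$. Every partial sum of the $\boldsymbol\xi_l$ therefore has $\|\cdot\|_{\mathbb E}$-norm at most $\sqrt\lambda\,\sigma$.

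Write $\boldsymbol x_l=\boldsymbol x_0-\eta(l\boldsymbol p+\boldsymbol r_l)$, so that

$$\boldsymbol r_l=\sum_{0\le j<l}\boldsymbol\xi_j+\sum_{1\le j<l}\big(\phi(\boldsymbol x_j)-\phi(\boldsymbol x_0)\big).$$

By the triangle inequality, $R=\max_{0\le l\le\lambda}\|\boldsymbol r_l\|_{\mathbb E}$ satisfies

$$R\le\sqrt\lambda\,\sigma+L\eta\sum_{j=1}^{\lambda-1}\big(j\|\boldsymbol p\|_{\mathbb E}+R\big)=\sqrt\lambda\,\sigma+\frac{\lambda\rho}2\|\boldsymbol p\|_{\mathbb E}+\rho R.\tag{10}$$

By (6), $1-\rho\ge\frac{\lambda+1}{2\lambda}\ge\max\{\frac1{\sqrt\lambda},\frac12\}$. Thus $R\le\lambda(\sigma+\rho\|\boldsymbol p\|_{\mathbb E})$. Since $\boldsymbol G^J_{k,t}=\lambda\boldsymbol p+\boldsymbol r_\lambda$, this proves (7). □

### B. Proof of Theorem 1

*1) Distance travelled.* Lemma 1 with $J=\{i\}$ and Assumption 4 give $\|\boldsymbol G^{(i)}_{k,s}\|_{\mathbb E}\le\lambda B$ for every written entry in every round $s$. Unwritten entries are zero. By (3), each region of the global model therefore moves by at most $hB$ per round in the norm $\|\cdot\|_{\mathbb E}$. Define

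$$\boldsymbol v_k=\big(\boldsymbol w^{(i)}_{t-\tau^{(i)}_{k,t}}\big)_{i\in\mathcal I},\qquad a_k=\Big(\sum_i\big(\tau^{(i)}_{k,t}\big)^2\Big)^{1/2}.$$

Region $i$ of $\boldsymbol v_k-\boldsymbol w_t$ has norm at most $hB\tau^{(i)}_{k,t}$, so

$$\|\nabla F_k(\boldsymbol v_k)-\nabla F_k(\boldsymbol w_t)\|_{\mathbb E}\le L\|\boldsymbol v_k-\boldsymbol w_t\|_{\mathbb E}\le LhBa_k.\tag{11}$$

*2) Error of the direction.* By (C3), Lemma 1 applies with $J=\mathcal I$ and $\boldsymbol p=\nabla F_k(\boldsymbol v_k)$. Together with (11), it gives

$$\|\lambda^{-1}\boldsymbol G_{k,t}-\nabla F_k(\boldsymbol w_t)\|_{\mathbb E}\le\sigma+\rho(G+LhBa_k)+LhBa_k.$$

Average over $k$, using $\rho\le\frac12$ and $\frac1K\sum_ka_k\le\sqrt{\Gamma_t}$, to obtain

$$\|\boldsymbol d_t-\nabla F(\boldsymbol w_t)\|_{\mathbb E}\le\sigma+\rho G+\frac32LhB\sqrt{\Gamma_t}.\tag{12}$$

*3) Descent.* Since $F$ is $L$-smooth and $Lh\le1$, every realization satisfies

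$$\begin{aligned}F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)&\le-h\langle\nabla F(\boldsymbol w_t),\boldsymbol d_t\rangle+\frac h2\|\boldsymbol d_t\|^2\\&=-\frac h2\|\nabla F(\boldsymbol w_t)\|^2+\frac h2\|\boldsymbol d_t-\nabla F(\boldsymbol w_t)\|^2.\end{aligned}$$

Taking expectations and inserting (12) proves (8).

*4) The constants.* Because $\frac23+\frac1{30}+\frac3{10}=1$, the Cauchy–Schwarz inequality gives $(x+y+z)^2\le\frac32x^2+30y^2+\frac{10}3z^2$. The last term of (8) is thus at most

$$\frac34h\sigma^2+15h\rho^2G^2+\frac{15}4Lh^2\,(LhB^2)\,\Gamma_t.$$

By (6), $h\rho^2=\eta(\lambda-1)Lh\rho\le\frac14\eta(\lambda-1)$, so the first two terms sum to at most $c_1$. Also, $(1+\rho)^2\le1+4\rho\le1+\frac{2(\lambda-1)}\lambda$, and so

$$LhB^2\le\frac12B^2\le\sigma^2+(1+\rho)^2G^2\le\frac{c_2}{\lambda^2}.$$

The third term is therefore at most $\frac{15}4\eta^2Lc_2\Gamma_t$. Finally, $-\frac h2\le(-\frac12\eta+L\eta^2\lambda)\lambda$, and (5) follows. □

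### C. Proof of Corollary 1

Condition (C3) persists after round $t_0$. Strong convexity gives $\|\nabla F(\boldsymbol w)\|^2\ge2\mu(F(\boldsymbol w)-F(\boldsymbol w^*))$. By Theorem 1, the gap $\delta_t=\mathbb E[F(\boldsymbol w_t)-F(\boldsymbol w^*)]$ therefore satisfies

$$\delta_{t+1}\le q\delta_t+c_1+\frac{15}4\eta^2Lc_2\Gamma_t,\qquad t_0\le t<T.$$

Since $\mu\le L$, we have $q\ge\frac12$, and iteration gives (9). □

### D. Proof of Proposition 1

Put $M^2=G^2+\sigma^2$. Every mini-batch gradient has second moment at most $M^2$. Hence any group of entries written by one device in one round has second moment at most $\lambda^2M^2$.

A cache $\boldsymbol G_{k,t}$ has $I$ entries. Those of age zero form one such group. There are at most $\sum_i(\tau^{(i)}_{k,t})^2$ others, each either written earlier or zero. Convexity of the squared norm now gives

$$\mathbb E\|\boldsymbol d_t\|^2\le M^2\min\{I,\,1+\Gamma_t\}.$$

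Use smoothness together with $\|\nabla F(\boldsymbol w_t)\|_{\mathbb E}\le G$, $\sqrt I\,GM\le\frac12(IG^2+M^2)$, and $Lh\le\frac12$. This yields

$$\begin{aligned}\Delta_t+\frac h2\mathbb E\|\nabla F(\boldsymbol w_t)\|^2&\le h\sqrt I\,GM+\frac{Lh^2}2M^2(1+\Gamma_t)+\frac h2G^2\\&\le h\Big(\frac I2+\frac54\Big)G^2+\frac34h\sigma^2+\frac12Lh^2M^2\Gamma_t.\end{aligned}$$

For $\lambda\ge2$ we have $h\le2\eta(\lambda-1)$. Since $\frac I2+\frac54\le2I$, the first two terms sum to at most $c_1$. Since $h^2M^2\le\eta^2c_2$, inequality (5) follows. □

### E. Proof of Proposition 2

Take one device with one sample, so that $\sigma=0$. For an integer $N\ge2$, let $\eta=1/N$, $n=N^2$, and $I=n+1$. The regions are single coordinates with basis vectors $\boldsymbol e_1,\dots,\boldsymbol e_I$, and $\boldsymbol w_0=\boldsymbol e_1+\dots+\boldsymbol e_n$.

Schedule the device only in the rounds $t_j=(j-1)N$, $1\le j\le n$, and $t_I=t_n+1$. We first prescribe the gradient $\boldsymbol u_j$ that it observes in round $t_j$, and then construct a loss with these gradients.

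| Round | Regions kept | Gradient $\boldsymbol u_j$ |
|---|---|---|
| $t_1=0$ | all | $-\boldsymbol e_1$ |
| $t_j$, $2\le j\le n$ | $j$ and $I$ | $-\boldsymbol e_j$ |
| $t_I$ | all except $I$ | $\boldsymbol e_I$ |

Condition (C3) holds from round $0$. After round $t_j$, $j\le n$, the cache is $-(\boldsymbol e_1+\dots+\boldsymbol e_j)$. Thus $\boldsymbol w_{t_j}$ has first coordinate $j$ and $j$-th coordinate $1$. The last coordinate stays at zero, and $\|\boldsymbol w_{t_I}-\boldsymbol w_{t_n}\|=\eta\sqrt n=1$.

Let $\boldsymbol y_j$ be the point at which the gradient is evaluated in round $t_j$. If pruned regions are frozen, then $\boldsymbol y_j=\boldsymbol w_{t_j}$. If they are set to zero, the points are $\boldsymbol w_0,\boldsymbol e_2,\dots,\boldsymbol e_n,\boldsymbol w_{t_I}$. In both cases, their pairwise distances are at least $1$, and $\boldsymbol y_I=\boldsymbol w_{t_I}$.

Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[\frac15,\infty)$, and define

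$$F(\boldsymbol w)=\sum_{j=1}^I\langle\boldsymbol u_j,\boldsymbol w-\boldsymbol y_j\rangle\,\chi\big(\|\boldsymbol w-\boldsymbol y_j\|^2\big).$$

The summands have disjoint supports, so $\nabla F(\boldsymbol y_j)=\boldsymbol u_j$. By induction on the round, the algorithm follows the prescribed trajectory. The $\boldsymbol u_j$ are unit vectors, so the norm of the gradient and the operator norm of the Hessian are bounded everywhere by constants $G$ and $L$ that depend only on $\chi$, and not on $N$.

In round $t_I$, entries $1,\dots,n$ are overwritten by zero. Entry $I$ keeps the zero written in the preceding round. Hence $\Delta_{t_I}=0$ and $\Gamma_{t_I}=1$, while $\|\nabla F(\boldsymbol w_{t_I})\|=1$. Since $c_1=0$ and $c_2=G^2$, inequality (5) would give

$$0\le-\frac1{2N}+\frac L{N^2}\Big(1+\frac{15}4G^2\Big).$$

This is false when $N>2L(1+\frac{15}4G^2)$, and every such $N$ also satisfies $\eta\le\frac1{2L}$. □

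## References

[1] Z. Chen, W. Yi, H. Shin, and A. Nallanathan, "Adaptive model pruning for communication and computation efficient wireless federated learning," *IEEE Trans. Wireless Commun.*, vol. 23, no. 7, pp. 7582–7598, 2024.

[2] D. Blatt, A. O. Hero, and H. Gauchman, "A convergent incremental gradient method with a constant step size," *SIAM J. Optim.*, vol. 18, no. 1, pp. 29–51, 2007.

[3] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo, "On the convergence rate of incremental aggregated gradient algorithms," *SIAM J. Optim.*, vol. 27, no. 2, pp. 1035–1048, 2017.

[4] F. Zhu, R. W. Heath Jr., and A. Mitra, "A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms," *arXiv preprint arXiv:2602.05304*, 2026.

[5] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. ICML*, 2021.

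[6] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[7] Y. Wang, X. Zhang, M. Li, T. Lan, H. Chen, H. Xiong, X. Cheng, and D. Yu, "Theoretical convergence guaranteed resource-adaptive federated learning with mixed heterogeneity," in *Proc. ACM SIGKDD*, 2023.

[8] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," in *Proc. NeurIPS*, 2023.

[9] Y. Deng, F. Qiao, and M. Mahdavi, "On the convergence and stability of distributed sub-model training," *arXiv preprint arXiv:2511.06132*, 2025.

[10] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[11] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. NeurIPS*, 2020.

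[12] J. Liu and S. J. Wright, "Asynchronous stochastic coordinate descent: Parallelism and convergence properties," *SIAM J. Optim.*, vol. 25, no. 1, pp. 351–376, 2015.

[13] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, no. 4, pp. 2202–2229, 2017.
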